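# Instance-Optimal Fairness-aware Online Price Discrimination with Arbitrary Demand Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who serves two customer groups may be required to keep her price gap below a fraction of the gap between the groups' unknown optimal prices. Chen, Lyu, Zhang and Zhou showed that the worst-case regret under this constraint is $\tilde\Theta(T^{4/5})$ when revenue is strongly concave in demand. This paper treats every demand model, instance by instance. For any model and any $\epsilon>0$, we give one policy that is fair on the whole model. On every smooth nondegenerate instance, its regret is $O(T^\epsilon)(\mathrm{OPT}_T+T^{2/3})$, where $\mathrm{OPT}_T$ is the regret of the best fair policy tailored to that instance. This regret is governed by the cost of certifying the optimal price gap, which for convex models reduces to a linear program. As the model varies, the optimal exponent on one fixed instance takes every value in $[2/3,5/6]$. When the model contains all valuation distributions and violations may occur with probability $\delta\to0$, the optimal regret is $(C^*+o(1))T^{5/6}\ln^{1/6}(1/\delta)$. We give $C^*$ in closed form and attain it with an explicit policy.

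## 1. Introduction

Online sellers can quote different prices to different customer groups, and regulators want to limit the differences. Cohen et al. (2022) proposed a limit that does not depend on the scale of the product. If $p_1^\sharp$ and $p_2^\sharp$ are the prices that an unregulated seller would choose, the prices in each period $t$ must satisfy
$$|p_1^{(t)}-p_2^{(t)}|\le\lambda\,|p_1^\sharp-p_2^\sharp|,\tag{1}$$
where $\lambda\in(0,1)$ is fixed. A seller who is still learning demand does not know the right-hand side.

Chen, Lyu, Zhang and Zhou (2026), henceforth CLZZ, introduced this learning problem. They assume that demand is bi-Lipschitz and that revenue is strongly concave in demand. They prove an $O(T^{4/5}\log^2T)$ regret bound, and they construct a pair of instances, depending on $T$, that forces regret $\Omega(T^{4/5})$. They attribute the unusual exponent to the relative constraint combined with nonparametric demand, and they ask what happens under parametric demand.

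Three questions remain. What does fairness cost a given seller, whose demand is not the worst case? How does this cost depend on the demand model? And what does it cost to be fair without trusting any model? The last question matters because here a wrong model can cause the seller to break the rule. Concavity can already fail when a group is a mixture of two customer types.

This paper answers all three. The seller may use a price gap only after she has excluded every instance in the model for which that gap is illegal. We show that the cost of this *certification* determines the regret on each smooth nondegenerate instance.

### 1.1. Comparison with the Worst-Case Guarantee

Fix one smooth instance, for example a pair of linear demand curves. The table gives the optimal regret on this instance, up to $T^{o(1)}$, according to the model on which fairness is guaranteed.

| Fairness is guaranteed on | Optimal regret |
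|---|---|
| linear demand | $T^{2/3}$ |
| $\beta$-Hölder demand, $\beta\ge2$ | $T^{2\beta/(3\beta-1)}$ |
| the model of CLZZ, or all unimodal revenues | $T^{4/5}$ |
| $\beta$-Hölder demand, $1\le\beta\le2$ | $T^{(3\beta+2)/(4\beta+2)}$ |
| all demand curves | $T^{5/6}$, with exact asymptotics |

To our knowledge, only the third row was known, and its lower bound was known only in the worst case. Each lower bound here holds even for a policy designed with knowledge of the true instance.

### 1.2. Technical Contributions

**Technical Contribution I: instance optimality for every model (Theorems 1 and 2).** The model needs no convexity, smoothness or entropy bound. Our policy learns a surrogate that no affordable experiment can distinguish from the true demand. It designs a certification test for the surrogate and then runs that test on real customers. Only the power of the test depends on the surrogate, so a bad surrogate never compromises fairness.

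**Technical Contribution II: the exponents (Theorems 3 and 4).** For convex models, the certification cost equals the value of a deterministic design problem up to a logarithm. Solving that problem gives the table.

**Technical Contribution III: exact regret without a model (Theorem 5).** The seller needs to certify only the difference of two optimal prices, so she could pool evidence across groups. Our lower bound averages over a continuum of joint perturbations of both groups and shows that pooling gains nothing to first order. A policy based on overlapping triangular tests attains the bound.

Section 2 reviews the literature and Section 3 defines the problem. Sections 4 and 5 give the general policy and lower bound. Section 6 computes the exponents, Section 7 gives the exact regret, and Section 8 concludes. Most proofs are in the supplementary materials.

## 2. Related Works

**Dynamic Pricing.** Without fairness constraints, the optimal regret is about $\sqrt T$ under concavity (Wang et al. 2014) and about $T^{2/3}$ for arbitrary valuations (Kleinberg and Leighton 2003). Paes Leme et al. (2023) prove the corresponding separation for the number of price queries. The perturbations in Section 7 follow the idea, used in these lower bounds, of hiding a small revenue peak.

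**Fairness.** Cohen et al. (2025) obtain $\sqrt T$-type regret when the cap on the price gap is known. Xu et al. (2023) obtain the same order under two constraints on randomized prices. Chen et al. (2023) prove a $T^{2/3}$ rate for utility-fair contextual pricing, and Xue et al. (2026) give minimax rates for individually fair contextual bandits. Elmachtoub et al. (2026) study fairness in demand estimation. For online learning under (1), the best bounds we know are those of CLZZ. We keep their three-stage structure and their observation that a common price is always feasible.

**Certification and Instance Optimality.** Low (1997) showed that honest confidence intervals cannot adapt to smoothness, and our lower bounds are a regret analogue of that fact. Cai et al. (2024) give instance-optimal intervals for the minimizer of a convex function under passive sampling. The exponent $2\beta/(\beta-1)$ in Section EC.3 matches the minimax rate of Polyak and Tsybakov (1990) for locating an optimum. Bachoc et al. (2021) and Zhao (2026) characterize the instance-dependent cost of certifying a near-optimal *value* of a Lipschitz function. Our seller must certify a *location*, pay a price-dependent cost for each sample, and obey the constraint while sampling.

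Our design problem is in the spirit of Graves and Lai (1997). We also use the change of measure of Lai and Robbins (1985), tests against convex hypotheses (Goldenshluger et al. 2015), and testing by betting (Waudby-Smith and Ramdas 2024).

## 3. Problem Formulation

Prices are measured net of marginal cost and scaled to lie in $P=[\underline p,\overline p]\subset(0,1]$. A *demand curve* is a nonincreasing, left-continuous function $f:P\to[0,1]$. These are exactly the functions $p\mapsto\Pr[\text{valuation}\ge p]$. Let $\mathcal M$ be the set of all demand curves. The revenue $R_f(p)=pf(p)$ attains its maximum, and $p^\sharp(f)$ denotes a maximizer under any fixed tie-breaking rule.

A *model* is any set $\mathcal D\subseteq\mathcal M$, and an *instance* is a pair $\mathbf d=(d_1,d_2)\in\mathcal D^2$. Write $R_i=R_{d_i}$, $p_i^\sharp=p^\sharp(d_i)$ and $g=g(\mathbf d)=|p_1^\sharp-p_2^\sharp|$. In each of $T$ periods, the seller posts $\mathbf p=(p_1,p_2)$ and observes independent Bernoulli purchases with means $d_i(p_i)$. (CLZZ allow any bounded demand noise and use Bernoulli noise in their lower bound.) The seller knows $\mathcal D$, $\lambda$ and $T$.

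A pair $\mathbf p$ is *feasible* if $|p_1-p_2|\le\lambda g$. A policy is *$\delta$-fair on $\mathcal D$* if, on every instance in $\mathcal D^2$, all its pairs are feasible with probability at least $1-\delta$. Let $V$ be the largest revenue of a feasible pair, and let $\ell(\mathbf p)=V-R_1(p_1)-R_2(p_2)$ be the loss. Define
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\ell(\mathbf p^{(t)})^+,\qquad \mathrm{OPT}_T=\inf\{\mathrm{Reg}_T\text{ on }\mathbf d:\ \text{the policy is }0.1\text{-fair on }\mathcal D\}.$$
The positive part denies credit for revenue above $V$, which only a violation can earn. For a $\delta$-fair policy, this regret differs from the signed regret of CLZZ by at most $2\delta T$. The policy in the infimum may depend on $\mathbf d$.

Our fairness guarantees hold on all of $\mathcal D^2$. Except in Proposition 1, our regret bounds concern instances of the following kind.

**Assumption 1 (nondegenerate instance).**

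(a) Each $d_i$ is $C^3$ and satisfies $0<d_i<1$.

(b) Each $R_i$ has a unique maximizer. It is interior, $\kappa_i:=-R_i''(p_i^\sharp)>0$, and, after relabeling the groups, $p_1^\sharp<p_2^\sharp$.

(c) The best feasible pair $\mathbf p^*$ is unique and lies in the interior of $P^2$. It satisfies $p_2^*-p_1^*=\lambda g$, $\mu:=R_2'(p_2^*)>0$ and $R_1''(p_1^*)+R_2''(p_2^*)<0$.

Item (c) follows from (b) if both $R_i''$ are negative on $P$. In general, the revenues may have several peaks. The number $\mu=-R_1'(p_1^*)$ is the shadow price of the constraint, and $\mu>0$ implies $p_i^*\ne p_i^\sharp$. Item (b) and compactness give
$$R_i(p_i^\sharp)-R_i(p)\ge c\,(p-p_i^\sharp)^2\quad\text{for all }p\in P.\tag{2}$$
The positive constants $c$ and $C$, and those in asymptotic notation, may depend on the instance, the model, $\lambda$ and $\epsilon$. They never depend on $T$ or on the accuracy $w$ introduced below.

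**Lemma 1.** *For a feasible pair with slack $\sigma=\lambda g-|p_1-p_2|$, we have $\ell(\mathbf p)\asymp\sigma+\|\mathbf p-\mathbf p^*\|^2$. As $\mathbf p\to\mathbf p^*$, we have $\ell(\mathbf p)=(\mu+o(1))\sigma+Q(p_1)$, where $0\le Q(p_1)\le C(p_1-p_1^*)^2$.*

## 4. Dynamic Pricing Policy for an Arbitrary Demand Model

A *query* $(i,p)$ returns one purchase decision of group $i$ at price $p$. A *test* makes adaptive, possibly randomized queries and then accepts or rejects. Suppose that the seller has certified the gap $g$ to within about $w$. By Lemma 1, a query then loses revenue of order
$$c_w(i,p)=w+(p-p_i^*)^2.$$

**Definition 1.** The *certification cost* $\mathcal C(w)$ is the infimum of all $B$ for which some test has the following properties:

- Its total $c_w$-cost never exceeds $B$.
- It accepts with probability at least $0.4$ under $\mathbf d$.
- It accepts with probability at most $0.1$ under every $\mathbf f\in\mathcal D^2$ with $g(\mathbf f)\le g-w$.

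At each accuracy $w$, the seller can either pay $\mathcal C(w)$ or concede about $w$ per period. This suggests the quantity
$$\Psi_T=\sup_{0<w\le g/2}\min\{Tw,\ \mathcal C(w)\}.$$

**The Fit subroutine.** Fit$(i,J,n)$ has two further parameters, $s\ge3$ and $m$. It splits the interval $J$ into $m$ blocks of length $h$. Each block carries $s$ equally spaced nodes, and adjacent blocks share their common endpoint. The subroutine queries group $i$ at each node $n$ times. It returns the continuous piecewise polynomial $\hat d_i$ of degree less than $s$ that interpolates the sample means.

Stage I of our policies runs Fit on $J=P$ for each group, always posting a common price. It sets $\hat R_i(p)=p\hat d_i(p)$ and lets $\hat p_i^\sharp$ maximize $\hat R_i$. It labels the groups so that $\hat g=\hat p_2^\sharp-\hat p_1^\sharp\ge0$. Finally, it lets $\hat{\mathbf p}^*$ maximize $\hat R_1(p_1)+\hat R_2(p_2)$ subject to $p_2-p_1=\lambda\hat g$.

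**Lemma 2.** *Let $d_i\in C^s$ and $e_j=h^{-j}(\sqrt{\ln T/n}+h^s)$. With probability at least $1-2smT^{-4}$, the $j$-th derivative of $\hat d_i-d_i$ is $O(e_j)$ on every block, for $j=0,1,2$. If this holds for both groups in Stage I and $e_1\to0$, then*
$$|\hat p_i^\sharp-p_i^\sharp|+|\hat g-g|+\|\hat{\mathbf p}^*-\mathbf p^*\|^2=O(e_1).$$

Fix $\epsilon\in(0,1)$ and put $\gamma=\epsilon/4$, $s=\lceil1/\gamma\rceil$ and $m=\lceil T^\gamma\rceil$. In the following algorithm, $\xi$ is the gap certified so far.

> **Algorithm 1: Fair pricing by certification**
>
> 1. Run Stage I with $n=\lceil T^{2/3+3\gamma}\rceil$. Set $\xi=0$ and $w=\hat g/4$.
> 2. While $w\ge T^{-1/3}$, run Certify$(w)$. On success, set $\xi=\hat g-2w$ and then halve $w$. On failure, leave the loop.
> 3. Post $(\hat p_1^*,\hat p_1^*+\lambda\xi)$ in all remaining periods.

In Step 2, a query $(1,p)$ is made by posting $(p,\min\{p+\lambda\xi,\overline p\})$. A query $(2,p)$ is made by posting $(\max\{p-\lambda\xi,\underline p\},p)$. All our policies stop when period $T$ is reached.

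**The Certify subroutine.** Let $\hat c(i,p)=w+(p-\hat p_i^*)^2$ be the estimated query cost.

> **Algorithm 2: Certify$(w)$**
>
> For $B=1,2,4,\dots$ with $B\le Tw$:
>
> 1. For each $i$, and for $\rho=\sqrt w,2\sqrt w,4\sqrt w,\dots$ up to the first value that is at least 1, run Fit$(i,\ P\cap[\hat p_i^*-\rho,\hat p_i^*+\rho],\ \lceil T^\gamma B/\rho^2\rceil)$.
> 2. Let $\tilde d_i(p)$ be the estimate from the smallest of these intervals containing $p$, clipped to $[0,1]$.
> 3. Search for a test with $\hat c$-cost at most $B$ that accepts with probability at least $0.35$ under $\tilde{\mathbf d}$, and with probability at most $0.1$ under every $\mathbf f\in\mathcal D^2$ with $g(\mathbf f)\le\hat g-2w$.
> 4. If one exists, run it $\lceil150\ln T\rceil$ times. Return success if at least a fifth of the runs accept, and return failure otherwise.
>
> If no $B$ yields a test, return failure.

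The search uses no selling periods, but we do not claim that it is computationally efficient. Its input takes finitely many values, so the choice of test raises no measurability issue.

**Lemma 3.** *Condition on the history before a call to Certify$(w)$.*

*(a) On any instance in $\mathcal D^2$ with $g\le\hat g-2w$, the call succeeds with probability at most $T^{-3}$.*

*(b) Suppose that the instance is nondegenerate and $C^s$, that the event of Lemma 2 holds in Stage I, and that $T$ is large. With probability $1-O(T^{-2})$, the call loses $O(T^{2\gamma}\log T)(1+\Psi_T)$, and it fails only if $Tw\le4\Psi_T$.*

**Theorem 1.** *For every model $\mathcal D$, Algorithm 1 is $(1/T)$-fair on $\mathcal D$. On every nondegenerate $C^s$ instance in $\mathcal D^2$,*
$$\mathrm{Reg}_T=O\big(T^\epsilon(\Psi_T+T^{2/3})\big).$$

## 5. Lower Bound

The lower bound needs no hard instance. We instead convert any fair policy into a test.

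**Theorem 2.** *For every model $\mathcal D$ and every nondegenerate instance in $\mathcal D^2$, we have $\mathrm{OPT}_T\ge c\,\Psi_T$.*

*Proof.* Take a $0.1$-fair policy with regret $r$ on $\mathbf d$, and fix $w\le g/2$. Let $\tau$ be the first period in which it proposes a price gap larger than $\lambda(g-w)$. By Lemma 1, every earlier period has loss at least $c_0[c_w(1,p_1)+c_w(2,p_2)]\ge2c_0w$, for a constant $c_0>0$. If $\Pr[\tau\le T]<1/2$, then $r\ge c_0Tw$.

Otherwise, simulate the policy with two queries per period, and accept when period $\tau$ is reached. Reject if the horizon ends or the cost is about to exceed $10r/c_0$. By Markov's inequality, this test accepts under $\mathbf d$ with probability at least $0.5-0.1$. Under an instance with gap at most $g-w$, acceptance means that the policy violates (1), which has probability at most $0.1$. Hence $\mathcal C(w)\le10r/c_0$. In both cases, $r\ge(c_0/10)\min\{Tw,\mathcal C(w)\}$. ∎

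**Corollary 1.** *For every model, Algorithm 1 has regret $O(T^\epsilon(\mathrm{OPT}_T+T^{2/3}))$ on every nondegenerate $C^s$ instance.*

## 6. Discussion on What Determines the Regret Exponent

For a finite measure $\nu$ on $P$, write $\|\phi\|_\nu^2=\int\phi^2\,d\nu$. The curves that shrink the gap by $w$ from either side are
$$\mathcal A_1(w)=\{f\in\mathcal D:p^\sharp(f)\ge p_1^\sharp+w\},\qquad\mathcal A_2(w)=\{f\in\mathcal D:p^\sharp(f)\le p_2^\sharp-w\}.$$
Consider the following linear program in $\nu$:
$$\Gamma_i(w)=\inf\Big\{\int c_w(i,p)\,d\nu(p):\ \|f-d_i\|_\nu^2\ge1\ \text{ for all }f\in\mathcal A_i(w)\Big\}.$$
Put $\Gamma=\Gamma_1+\Gamma_2$. Call $\mathbf d$ *interior* to $\mathcal D$ if $d_i+\phi\in\mathcal D$ for both $i$ and all sufficiently small affine functions $\phi$.

**Theorem 3.** *Let $\mathbf d\in\mathcal D^2$ be nondegenerate and let $w$ be small.*

*(a) For every model, $\Gamma(w)\le C(\mathcal C(w)+1)$.*

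*(b) If $\mathcal D$ is convex and $\mathbf d$ is interior, then $\mathcal C(4w)\le C(\Gamma(w)+1)\ln(1/w)$.*

For $\beta\ge1$, let $k=\lceil\beta\rceil-1$. Let $\|f\|_\beta$ be the $C^k$ norm of $f$ plus the $(\beta-k)$-Hölder constant of $f^{(k)}$. Define $\mathcal H_\beta=\{f\in\mathcal M:\|f\|_\beta\le H\}$.

**Theorem 4.** *Let $\mathbf d\in\mathcal D^2$ be nondegenerate and $C^\infty$, with $d_i'<0$ on $P$. Then $cT^\theta\le\mathrm{OPT}_T\le T^{\theta+o(1)}$ for large $T$, and Algorithm 1 has regret $O(T^{\theta+2\epsilon})$, in each of the following cases.*

*(a) $\mathcal D$ consists of all affine demand curves, and $\theta=2/3$.*

*(b) $\mathcal D=\mathcal H_\beta$ with $H>\max_i\|d_i\|_\beta$. Here $\theta=\frac{3\beta+2}{4\beta+2}$ for $1\le\beta\le2$, and $\theta=\frac{2\beta}{3\beta-1}$ for $\beta\ge2$.*

*(c) $\mathcal D$ contains a $C^2$-neighborhood of each $d_i$, all its revenue curves are quasi-concave, and $\theta=4/5$.*

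*(d) $\mathcal D=\mathcal M$, and $\theta=5/6$.*

*Moreover, $cT^{2/3}\le\mathrm{OPT}_T\le T^{5/6+o(1)}$ for every model to which $\mathbf d$ is interior.*

Case (c) covers the model of CLZZ whenever $\mathbf d$ satisfies its slope and curvature bounds strictly. Their rate is therefore paid on all such instances, including linear ones. The last statement shows that the additive $T^{2/3}$ in Corollary 1 can be dropped for interior instances.

Nonparametric demand alone does not explain the exponent $4/5$, since the Hölder models give every exponent in $(2/3,5/6]$. Estimation does not explain it either. Stage I already finds $g$ to within $o(T^{-1/3})$, so committing to $\xi=\hat g-T^{-1/3}$ would give regret $O(T^{2/3+\epsilon})$ on each smooth nondegenerate instance. The rest of the regret pays for excluding instances that the seller does not face.

## 7. Extension: Exact Regret without a Demand Model

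For $\mathcal D=\mathcal M$, we can remove the factor $T^\epsilon$ and identify the constant. Define
$$\Delta_i=\min\{\ell(\mathbf p):\mathbf p\text{ feasible},\ p_i=p_i^\sharp\},\qquad a_i=\frac{48\,R_i(p_i^\sharp)^2\,(1-d_i(p_i^\sharp))}{\kappa_i^3},\qquad A_i=\Delta_ia_i.$$
Here $\Delta_i>0$ is the loss per period from sampling group $i$ at its unconstrained optimal price. Let $L=\ln(1/\delta)$ and
$$C^*=\tfrac65\big(A_1^{1/6}+A_2^{1/6}\big)(\lambda\mu)^{5/6}.$$

**Theorem 5.** *Let $T\to\infty$ and $\delta\to0$ with $L=T^{o(1)}$, and fix a nondegenerate instance.*

*(a) Every policy that is $\delta$-fair on $\mathcal M$ has $\mathrm{Reg}_T\ge(C^*-o(1))\,T^{5/6}L^{1/6}$.*

*(b) Algorithm 3, which knows only $P$, $\lambda$, $T$ and $\delta$, is $\delta$-fair on $\mathcal M$ and has $\mathrm{Reg}_T\le(C^*+o(1))\,T^{5/6}L^{1/6}$.*

The constant has a simple interpretation. Excluding hidden revenue peaks at distance $u$ from $p_i^\sharp$ costs $A_iLu^{-6}$ per unit length. Leaving that length uncertified costs $\lambda\mu T$. The seller pays the smaller amount, and
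$$\sum_i\int_0^\infty\min\{\lambda\mu T,\ A_iLu^{-6}\}\,du=C^*T^{5/6}L^{1/6}.$$

To describe the policy, we drop the group index when it is clear. Put $v=d(p^\sharp)(1-d(p^\sharp))$ and $\zeta=d(p^\sharp)/p^\sharp$. The first-order condition gives $\zeta=-d'(p^\sharp)$. A peak at distance $u$ requires raising demand by about $b=\kappa u^2/(2p^\sharp)$, and
$$6v\zeta/b^3=a\,u^{-6}.\tag{3}$$
Hats denote plug-in estimates from Stage I. Let $M=\lceil L^{1/4}\rceil$ and $w_0=T^{-1/20}$. To *quit* means to post a common price for the rest of the horizon.

> **Algorithm 3: Model-free fair pricing**
>
> 1. Run Stage I with $s=3$, $m=\lceil T^{2/17}\rceil$ and $n=\lceil T^{12/17}\rceil$. Set $w_i=(\hat A_iL/(\lambda\hat\mu T))^{1/6}$, and
> $$U_1=[\hat p_1^\sharp+w_1,\ \hat p_1^\sharp+w_0],\qquad U_2=[\hat p_2^\sharp-w_0,\ \hat p_2^\sharp-w_2].$$
> 2. *Coarse check.* For each group, let $\bar D_j$ be the sample mean at the $j$-th node $y_j$ of Stage I. Let $r_0=\sqrt{\ln(16(2m+1)/\delta)/(2n)}$. Quit unless
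> $$y_{j+1}(\bar D_j+r_0)<\max_l\,y_l(\bar D_l-r_0)$$
> whenever $[y_j,y_{j+1}]\not\subset[\hat p^\sharp-w_0,\hat p^\sharp+w_0]$.
> 3. Do (a)–(c) for each group $i$, with $w=w_i$ and $U=U_i$. During a query, give the other group its best estimated price within $\lambda(\hat g-2w_0)$ of the queried price.
>
>    (a) *Level check.* Let $r=\hat R(\hat p^\sharp)-w^2/M$. Query $\hat p^\sharp$ a total of $\lceil8M^2w^{-4}\ln(8T/\delta)\rceil$ times. Quit if the mean revenue is below $r+w^2/(2M)$.
>
>    (b) *Cells.* Let $x_0=\max U$, and define
>    $$b_j=\frac{\hat\kappa(x_j-\hat p^\sharp)^2}{2\hat p^\sharp},\qquad x_{j+1}=x_j-\frac{b_j}{M\hat\zeta}.$$
>    For each $x_j\in U$, open a cell $[x_{j+1},x_j]$ with wealth 1 and *sites* $x_{j+1},\dots,x_{j+M}$. Put $q_j=r/x_j$ and $t_{jk}=b_j(1-k/M)/\hat v$.
>
>    (c) *Betting.* In each round, query every site $x_l$ that belongs to some open cell $n_l=\lceil6\hat v/(Mb_l^2)\rceil$ times. Each outcome $D$ at $x_{j+k}$ multiplies the wealth of open cell $j$ by $1+t_{jk}(q_j-D)$. After the round, close all cells with wealth at least $8/\delta$. Continue until all cells are closed.
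> 4. Post $(\hat p_1^*,\ \hat p_1^*+\lambda(\hat g-w_1-w_2))$ in all remaining periods.

The policy also quits after Step 1 unless all these quantities are well defined and in range. That is, it requires $\hat\kappa,\hat\mu,\hat A_i,\hat v>0$ and $w_i<w_0<\hat g/2$, with all $x_j$ in $P$ and all $q_j,t_{jk}$ in $[0,1]$.

The exponent $5/6$ is also attainable without any smoothness of the true instance.

**Proposition 1.** *For $T\ge4$, there is a policy that is $(1/T)$-fair on $\mathcal M$ and has regret $O(T^{5/6}\log T)$ on every instance satisfying (2). The hidden constant depends only on the constant in (2), which the policy need not know.*

## 8. Conclusion and Future Directions

Under the relative price constraint, regret is governed by the cost of certifying the optimal price gap. This yields a nearly instance-optimal policy for every demand model, exponents filling $[2/3,5/6]$, and the exact asymptotic regret when no model is trusted.

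Several questions remain open. Theorem 1 loses a factor $T^\epsilon$, needs a smooth true instance, and gives no efficient algorithm for a general model. We have not found the leading constant for the model of CLZZ, where pooling evidence across groups may help. Inventory constraints and other fairness measures also remain to be studied.

---

# Supplementary Materials

In the upper bounds, we let all subroutines run to completion and charge $T$ periods to the final step. This can only overstate the regret. We write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence and use
$$2(x-y)^2\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.$$

## EC.1. Proof of Lemma 1

Let $Q(p_1)=\ell(p_1,p_1+\lambda g)$. By Assumption 1(c), $Q(p_1)\asymp(p_1-p_1^*)^2$ near $p_1^*$. Near $\mathbf p^*$, we have $p_2=p_1+\lambda g-\sigma$, so
$$\ell(\mathbf p)=Q(p_1)+R_2(p_1+\lambda g)-R_2(p_1+\lambda g-\sigma)=Q(p_1)+(\mu+o(1))\sigma.$$
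Since $|p_2-p_2^*|\le|p_1-p_1^*|+\sigma$, both claims hold in a neighborhood of $\mathbf p^*$. Outside it, compactness and the uniqueness of $\mathbf p^*$ put both sides of the first claim between positive constants. ∎

## EC.2. Proofs Omitted in Section 4

### EC.2.1. Proof of Lemma 2

By Hoeffding's inequality, each sample mean is within $\sqrt{2\ln T/n}$ of its expectation, except with probability $2T^{-4}$. On a block, take the Taylor polynomial of $d_i$ of degree $s-1$. Its $j$-th derivative is within $O(h^{s-j})$ of that of $d_i$. Its difference from $\hat d_i$ is a polynomial of degree less than $s$ that is $O(e_0)$ at the $s$ nodes. Rescaling the block to $[0,1]$ shows that the $j$-th derivative of this difference is $O(h^{-j}e_0)$. This proves the first claim.

In Stage I, $\hat R_i-R_i$ is therefore $O(e_1)$-Lipschitz. By (2) and the optimality of $\hat p_i^\sharp$,
$$c(\hat p_i^\sharp-p_i^\sharp)^2\le R_i(p_i^\sharp)-R_i(\hat p_i^\sharp)\le O(e_1)\,|\hat p_i^\sharp-p_i^\sharp|.$$
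This bounds the errors of $\hat p_i^\sharp$ and $\hat g$. Comparing $\hat{\mathbf p}^*$ with $(p_1^*,p_1^*+\lambda\hat g)$ gives $\ell(\hat{\mathbf p}^*)\le O(e_1)$. Hence the feasible pair $(\hat p_1^*,\hat p_1^*+\lambda\min\{g,\hat g\})$ has loss $O(e_1)$. Lemma 1 gives the remaining bound. ∎

### EC.2.2. Proof of Lemma 3

For (a), the runs are independent and each accepts with probability at most $0.1$. Hoeffding's inequality bounds the success probability by $\exp(-2\cdot0.1^2\cdot150\ln T)=T^{-3}$.

For (b), Stage I has $e_1=o(T^{-1/3})$. Thus $|\hat g-g|\le w$ and $(\hat p_i^*-p_i^*)^2\le w/2$. It follows that $c_w/2\le\hat c\le2c_w$. Also, $w\le\hat g/4\le g/2$.

*The loss of a query.* During the call, $\xi=\hat g-4w$, so $3w\le g-\xi\le5w$. If $c_w(i,p)$ is below a small constant, the other group's price is not clipped, and Lemma 1 bounds the loss by $O(c_w(i,p))$. Otherwise, the same bound holds because every loss is at most 2.

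*The surrogate.* With probability $1-O(T^{-2})$, all calls to Fit satisfy Lemma 2. Assume that they do. The radius used to define $\tilde d_i(p)$ satisfies $\rho^2\le4\hat c(i,p)$. Moreover, $h^s\le1/T$ and $\hat c/B\ge1/T$. Hence, uniformly in $p$, $w$ and $B$,
$$(\tilde d_i(p)-d_i(p))^2\le C\Big(\frac{\rho^2\ln T}{T^\gamma B}+\frac1{T^2}\Big)=o\Big(\frac{\hat c(i,p)}B\Big).$$
Consider any test with $\hat c$-cost at most $B$. Since $d_i$ is bounded away from 0 and 1, the chain rule shows that the KL divergence of its law under $\tilde{\mathbf d}$ from its law under $\mathbf d$ is $o(1)$. By Pinsker's inequality, its two acceptance probabilities differ by at most $0.05$. This holds for all such tests at once.

*The search.* Suppose that $B>2\mathcal C(w)$. Then some test from Definition 1 has $\hat c$-cost at most $B$. It accepts under $\tilde{\mathbf d}$ with probability at least $0.35$. It meets the other requirement because $\hat g-2w\le g-w$. So the search finds a test. Any test found accepts under $\mathbf d$ with probability at least $0.3$, so the call then succeeds except with probability $T^{-3}$.

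Consequently, every budget tried satisfies $B\le\min\{Tw,\,1+4\mathcal C(w)\}\le1+4\Psi_T$. If no budget yields a test, then $Tw/2<2\mathcal C(w)$, which gives $Tw\le4\Psi_T$.

*The total loss.* A call to Fit makes $O(m\lceil T^\gamma B/\rho^2\rceil)$ queries, each with loss $O(\rho^2)$. It therefore loses $O(T^{2\gamma}B)$. There are $O(\log T)$ radii, and the budgets grow geometrically. The test runs lose $O(B\log T)$. Summing proves the claim. ∎

### EC.2.3. Proof of Theorem 1

Every posted gap is at most $\lambda\xi$. A violation therefore requires a successful call with $\hat g-2w>g$. There are at most $\log_2T$ calls, so Lemma 3(a) shows that the policy is $(1/T)$-fair.

The events of Lemmas 2 and 3(b) all hold with probability $1-O(1/T)$, and their failure contributes $O(1)$ to the regret. On these events, Step 1 loses $O(T^{2/3+4\gamma})$ and Step 2 loses $O(T^{2\gamma}\log^2T)(1+\Psi_T)$. The loop ends with $w\le\max\{T^{-1/3},4\Psi_T/T\}$ and $0\le g-\xi\le5w$. By Lemmas 1 and 2, Step 3 loses $O(\Psi_T+T^{2/3})$. ∎

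## EC.3. Proofs Omitted in Section 6

Let $\nu_\eta$ put mass $\eta^{-2}$ on each point of a grid in $P$. The grid has mesh at most $\eta$, has $O(1/\eta)$ points, and includes both endpoints. Its total mass is $O(\eta^{-3})$.

**Lemma 4.** *If $f\in\mathcal M$ and $\|f-d_i\|_{\nu_\eta}<1$, then $\|f-d_i\|_\infty=O(\eta)$. If $\|f-d_i\|_\infty=O(\eta)$, then every $x$ with $R_f(x)\ge\max R_f-\eta$ satisfies $|x-p_i^\sharp|=O(\sqrt\eta)$.*

*Proof.* In the first claim, $|f-d_i|<\eta$ on the grid. The bound extends to $P$ because $f$ is monotone and $d_i$ is Lipschitz. The second claim follows from (2). ∎

Taking $\eta=cw^2$ with $c$ small shows that $\Gamma(w)=O(w^{-6})$ for every model. From now on, $\eta$ is a small constant, so $\nu_\eta$ has cost $O(1)$. Adding it to a design handles every curve that is not uniformly close to $d_i$.

### EC.3.1. Proof of Theorem 3

*(a)* Take a test from Definition 1 with budget $B$. Let $\nu$ be the expected counting measure, under $\mathbf d$, of its queries to group 1. Its cost is at most $B$.

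Let $f\in\mathcal A_1(w)$ satisfy $\|f-d_1\|_{\nu_\eta}<1$. By Lemma 4, $f$ is bounded away from 0 and 1, and $p^\sharp(f)\le p_2^\sharp$. Thus $g(f,d_2)\le g-w$. Pinsker's inequality and the chain rule give $2(0.3)^2\le C\|f-d_1\|_\nu^2$. Hence $C'\nu+\nu_\eta$ is feasible for $\Gamma_1(w)$, for a constant $C'$. Group 2 is symmetric.

*(b)* Take grids of mesh $w^6$ in $[p_1^\sharp+2w,\overline p]$ for group 1 and in $[\underline p,p_2^\sharp-2w]$ for group 2. Each grid starts at the left endpoint. For a grid point $x$, define the convex set
$$\mathcal K_x=\{f\in\mathcal D:\ R_f(x)\ge R_f(p)-w^6\text{ for all }p\}.$$
Lowering a price by $z$ lowers revenue by at most $z$. Hence, if $g(\mathbf f)\le g-4w$, then $f_i\in\mathcal K_x$ for some group $i$ and one of its grid points $x$.

*Separation.* Let $\nu$ be feasible for $\Gamma_1(w)$ with cost at most $\Gamma_1(w)+1$. Since $c_w\ge w$, its mass is $O(w^{-7})$. Put $\nu'=\nu+\nu_\eta$. We claim that $\|f-d_1\|_{\nu'}\ge1/2$ for every grid point $x$ of group 1 and every $f\in\mathcal K_x$.

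We may assume that $\|f-d_1\|_{\nu_\eta}<1$. Fix $t>0$ with $d_1+t\in\mathcal D$, and let
$$f^+=(1-w^4)f+w^4(d_1+t)\in\mathcal D.$$
The revenue of $d_1+t$ has slope at least $t/2$ on an interval $I$ around $p_1^\sharp$. For small $\eta$, Lemma 4 places $x$ and $p^\sharp(f^+)$ in $I$. For $p\in I$ with $p<p_1^\sharp+w$,
$$R_{f^+}(x)-R_{f^+}(p)\ge-w^6+w^4\cdot tw/2>0.$$
So $f^+\in\mathcal A_1(w)$, and $\|f-d_1\|_\nu\ge1-w^4\cdot O(w^{-7/2})\ge1/2$. This proves the claim. For group 2, use $d_2-t$.

*The test.* For group $i$, let $|\nu'|$ be the mass of $\nu'$ and put $\bar\nu=\nu'/|\nu'|$. Query $N=\lceil C|\nu'|\ln(1/w)\rceil$ independent prices drawn from $\bar\nu$.

For each nonempty $\mathcal K_x$, let $f_x$ be the projection of $d_i$ onto the closure of $\mathcal K_x$ in $L^2(\bar\nu)$. Put $\phi=d_i-f_x$ and $z=\|\phi\|_{\bar\nu}^2\ge1/(4|\nu'|)$. For a price $p$ with outcome $D$, let $Z=\phi(p)(d_i(p)-D)$. Under every curve, $|Z|\le1$ and $\mathbb EZ^2\le z$. Under $d_i$, we have $\mathbb EZ=0$. Under $f\in\mathcal K_x$, the projection inequality gives $\mathbb EZ=\langle\phi,d_i-f\rangle_{\bar\nu}\ge z$.

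Accept if the average of $Z$ is below $z/2$ for every $x$ and both groups. By Bernstein's inequality, each comparison errs with probability at most $e^{-cNz}\le w^7$ when $C$ is large. There are $O(w^{-6})$ comparisons. The test therefore accepts with probability $1-o(1)$ under $\mathbf d$, and with probability at most $w^7$ when $g(\mathbf f)\le g-4w$.

Its expected $c_{4w}$-cost is $O((\Gamma(w)+1)\ln(1/w))$. Rejecting before the cost exceeds ten times its expectation lowers the acceptance probability by at most $0.1$. The truncated test satisfies Definition 1. ∎

### EC.3.2. Proof of Theorem 4

A test for accuracy $w$ also works for every larger accuracy. So $\mathcal C$ is bounded away from $w=0$ in the following sense: $\mathcal C(w')\le(w'/w)\,\mathcal C(w)$ for $w'\ge w$. Suppose now that
$$cw^{-\alpha}\le\mathcal C(w)\le Cw^{-\alpha}\ln(1/w)$$
for small $w$, with $\alpha\ge2$. Then $cT^\theta\le\Psi_T\le CT^\theta\ln T$ for $\theta=\alpha/(\alpha+1)$, and Theorems 1 and 2 give the claims. The models in (a) and (b) are convex and $\mathbf d$ is interior to them. For these, Theorem 3 shows that it suffices to prove $\Gamma(w)\asymp w^{-\alpha}$.

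*Lower bound for interior instances.* Since $p_2^*-p_1^*=\lambda g\ne2g$, some group has $p_i^*\ne2p_i^\sharp$. Let $f(p)=d_i(p)+t(p-p_i^*)$. For small $t$, $R_f$ is concave on a fixed neighborhood of $p_i^\sharp$ that contains its maximizers. Also,
$$R_f'(p)=R_i'(p)+t(2p-p_i^*).$$
Thus $f\in\mathcal A_i(w)$ for $t=\pm Cw$ with the appropriate sign. Since $(f-d_i)^2\le C^2w^2c_w(i,\cdot)$, we get $\Gamma(w)\ge cw^{-2}$. Theorems 2 and 3(a) give $\mathrm{OPT}_T\ge cT^{2/3}$.

*Upper bound in (a).* By the Lipschitz argument in Lemma 2, moving the maximizer by $w$ requires $\|f-d_i\|_{C^1}\ge cw$. If $f-d_i$ is affine, it is then at least of order $w$ in absolute value at an endpoint of $P$. Two atoms of mass $Cw^{-2}$ are therefore feasible, and $\alpha=2$.

*Upper bounds in (b).* We treat group 1 and drop the index. For $f\in\mathcal H_\beta$, the function $\phi=R_f-R$ has $\|\phi\|_\beta\le C$ and $|\phi|\le|f-d|$. Taylor's theorem and the equivalence of norms on polynomials give
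$$|\phi(x)|+h|\phi'(x)|\le C\Big(\frac1h\int_{x-h}^{x+h}\phi^2\Big)^{1/2}+Ch^\beta,\tag{4}$$
where the derivative term is omitted if $\beta=1$.

After adding $\nu_\eta$, we need only handle curves with $x=p^\sharp(f)\in[p^\sharp+u,p^\sharp+2u]$. Here $u$ ranges over $w,2w,4w,\dots$ up to a small constant. Let $I_u=[p^\sharp+u-h,\ p^\sharp+2u+h]$.

- If $\beta\ge2$, we have $\phi'(x)=-R'(x)\ge\kappa u/2$. Let $h$ be a small multiple of $u^{1/(\beta-1)}$. Then (4) gives $\int_{I_u}\phi^2\ge ch^3u^2$. Density $C/(h^3u^2)$ on $I_u$ suffices. Since $|I_u|=O(h)$, its mass is $O(u^{-2\beta/(\beta-1)})$.
- If $\beta<2$, we use $\phi(x)-\phi(p^\sharp)\ge R(p^\sharp)-R(x)\ge\kappa u^2/4$. An atom of mass $Cu^{-4}$ at $p^\sharp$ handles the case $|\phi(p^\sharp)|\ge\kappa u^2/8$. Otherwise, let $h$ be a small multiple of $u^{2/\beta}$. Then (4) gives $\int_{I_u}\phi^2\ge chu^4$. Density $C/(hu^4)$ on $I_u$ suffices, and the total mass is $O(u^{-3-2/\beta})$.

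Summing over $u$ gives $\Gamma(w)=O(w^{-\alpha})$, with $\alpha=2\beta/(\beta-1)$ and $\alpha=3+2/\beta$ respectively.

*Lower bounds in (b).* Consider
$$f(p)=d(p)+\eta h^\beta\psi((p-x)/h),$$
where $\psi$ is smooth and supported in $[-1,1]$. For small $\eta$ and $h$, this curve lies in $\mathcal H_\beta$. All our perturbations are supported near $p^\sharp\ne p_1^*$, where $c_w\ge c$.

- If $\beta\ge2$, take $x=p^\sharp$, $\psi(z)=z$ on $[-\frac12,\frac12]$, and $\eta h^{\beta-1}=2\kappa w/p^\sharp$. For small $\eta$ and $w$, we have $w\le h/2$ and $R_f'(p^\sharp+w)>0$. Moreover, $R_f$ is concave on a fixed neighborhood of $p^\sharp$ that contains its maximizers. Thus $f\in\mathcal A_1(w)$. Since $\|f-d\|_\infty=O(w^{\beta/(\beta-1)})$, we get $\Gamma(w)\ge cw^{-2\beta/(\beta-1)}$.
- If $\beta<2$, take $0\le\psi\le1=\psi(0)$ and $\eta h^\beta=3\kappa w^2/p^\sharp$. Place $\Omega(w/h)$ disjoint supports in $[p^\sharp+w,p^\sharp+2w]$. Each perturbation has $R_f(x)>R(p^\sharp)$, so each lies in $\mathcal A_1(w)$. Each support then needs mass at least $cw^{-4}$. Hence $\Gamma(w)\ge cw^{-3-2/\beta}$.

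*Case (c).* The perturbation for $\beta=2$ has $C^2$ norm $O(\eta)$, so it belongs to $\mathcal D$. Theorem 3(a) gives $\mathcal C(w)\ge cw^{-4}$.

Conversely, suppose that $g(\mathbf f)\le g-w$. Quasi-concavity implies that
$$R_{f_1}(p_1^\sharp+w/2)\ge R_{f_1}(p_1^\sharp)\quad\text{or}\quad R_{f_2}(p_2^\sharp-w/2)\ge R_{f_2}(p_2^\sharp).$$
Under $\mathbf d$, both inequalities fail by at least $cw^2$. Sampling these four prices $O(w^{-4})$ times gives $\mathcal C(w)=O(w^{-4})$.

*Case (d) and the general upper bound.* The lower bound in (d) follows from $\mathcal H_1\subset\mathcal M$. The policy of Proposition 1 is fair on every model, so $\mathrm{OPT}_T=O(T^{5/6}\log T)$ in all cases. Corollary 1 transfers this bound to Algorithm 1. ∎

## EC.4. Proofs Omitted in Section 7

### EC.4.1. Proof of Theorem 5(a)

Let $\omega=(L/T)^{1/6}$, so that $T\omega=L\omega^{-5}=T^{5/6}L^{1/6}$. Let $S=A_1^{1/6}+A_2^{1/6}$. Differentiation shows that
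$$C^*=\min_{z>0}\Big\{\frac{S^6}{5z^5}+\lambda\mu z\Big\}.\tag{5}$$
Fix a small $\eta>0$. Choose a finite geometric sequence $z_0<\dots<z_k$ with ratio $1+\eta$, such that $S^6/(5z_0^5)\ge C^*$ and $\lambda\mu z_k\ge C^*$. Let $\Lambda>z_k$ be a large constant, chosen below. For a $\delta$-fair policy, define
$$W=g-\frac1\lambda\max_t|p_1^{(t)}-p_2^{(t)}|,\qquad N_i=\#\{t:|p_i^{(t)}-p_i^\sharp|\le2\Lambda\omega\}.$$
Thus $W$ is the part of the gap that the policy never uses, and $\Pr[W\ge0]\ge1-\delta$.

**Construction of the alternatives.** For $0<u\le\Lambda\omega$, let $x=p_1^\sharp+u$ for group 1 and $x=p_2^\sharp-u$ for group 2. Put $q=(R_i(p_i^\sharp)+1/T)/x$, and define
$$f_i^u(y)=\begin{cases}\max\{d_i(y),q\},&y\le x,\\ d_i(y),&y>x.\end{cases}$$
This curve lies in $\mathcal M$, and $x$ is its unique optimal price. Put $f_i^0=d_i$. The instance $(f_1^{u_1},f_2^{u_2})$ has gap $g-u_1-u_2$. The information that the policy collects against $f_i^u$ is the random variable
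$$K_i(u)=\sum_t\mathrm{kl}\big(d_i(p_i^{(t)}),f_i^u(p_i^{(t)})\big).$$

**Lemma 5.** *Uniformly over $u_1,u_2\in[0,\Lambda\omega]$,*
$$\Pr\big[W<u_1+u_2\ \text{ and }\ K_1(u_1)+K_2(u_2)\le(1-\eta)L\big]=o(1).$$

*Proof.* Let $K=K_1(u_1)+K_2(u_2)$, and let $Z$ be the log-likelihood ratio of $\mathbf d$ to the alternative. Under the alternative, $W<u_1+u_2$ is a violation. A change of measure gives
$$\Pr[W<u_1+u_2,\ Z\le(1-\eta/2)L]\le\delta e^{(1-\eta/2)L}=o(1).$$
Under $\mathbf d$, $Z-K$ is a sum of martingale differences. All purchase probabilities are bounded away from 0 and 1, so each conditional variance is at most $C$ times the corresponding increment of $K$. These increments are predictable. Stop the martingale just before their sum exceeds $L$. Chebyshev's inequality then gives
$$\Pr[K\le L,\ Z-K>\eta L/2]\le\frac{4C}{\eta^2L}=o(1).$$
The two events together cover the event in the lemma. ∎

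**Lemma 6.** *On every sample path,*
$$\int_{\omega/\Lambda}^{\Lambda\omega}K_i(u)\,A_iu^{-6}\,du\le(1+o(1))\,\Delta_iN_i.$$

*Proof.* Drop the index and consider one period with price $y$. Let $b(u)=\kappa u^2/(2p^\sharp)$. Uniformly over the range of integration, $q-d(x)=(1+o(1))b(u)$. Near $p^\sharp$, the slope of $d$ is $-\zeta+o(1)$.

By monotonicity, $f^u(y)\ne d(y)$ therefore requires $0\le x-y=O(\omega^2)$. In that case, the period is counted in $N_i$, and $u=(1+o(1))u_y$, where $u_y=|y-p^\sharp|$. Also, $\mathrm{kl}(d(y),f^u(y))=(1+o(1))(f^u(y)-d(y))^2/(2v)$. Substituting $z=x-y$, the contribution of this period is at most
$$(1+o(1))\frac A{u_y^6}\int_0^\infty\frac{(b(u_y)-\zeta z)_+^2}{2v}\,dz=(1+o(1))\frac A{u_y^6}\cdot\frac{b(u_y)^3}{6v\zeta}.$$
By (3), this equals $(1+o(1))\Delta$. ∎

**The price of using a large gap.** Fix $w=z_j\omega$. Define a measure $\pi$ on pairs $(u_1,u_2)$ as the sum of three parts:

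- pairs $(u,w-u)$ for $\omega/\Lambda\le u\le w-\omega/\Lambda$, with density $\min\{A_1u^{-6},\,A_2(w-u)^{-6}\}$;
- pairs $(u,0)$ for $w\le u\le\Lambda\omega$, with density $A_1u^{-6}$;
- pairs $(0,u)$ for $w\le u\le\Lambda\omega$, with density $A_2u^{-6}$.

Away from zero, the $i$-th marginal of $\pi$ is supported in $[\omega/\Lambda,\Lambda\omega]$ and has density at most $A_iu^{-6}$. Since $K_i(0)=0$, Lemma 6 gives
$$\int(K_1+K_2)\,d\pi\le(1+o(1))(\Delta_1N_1+\Delta_2N_2).$$

The two densities in the minimum cross at the pair with $u_i=wA_i^{1/6}/S$. Without the truncation by $\Lambda$, the mass of $\pi$ would therefore be
$$\sum_i\int_{wA_i^{1/6}/S}^\infty A_iu^{-6}\,du=\frac{S^6}{5w^5}.$$
Choose $\Lambda$ so that, for every $j$, truncation removes at most a fraction $\eta$ of this mass. By scaling, this choice does not depend on $T$.

By Lemma 5, Fubini's theorem and Markov's inequality, with probability $1-o(1)$ the event in Lemma 5 occurs for at most an $\eta$-fraction of $\pi$. Every pair in the support of $\pi$ has $u_1+u_2\ge w$. Hence, with probability $1-o(1)$ and for all $j$ at once,
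$$W<z_j\omega\quad\Longrightarrow\quad\Delta_1N_1+\Delta_2N_2\ge(1-3\eta)\frac{S^6}{5z_j^5}\,T\omega.\tag{6}$$

**The price of leaving part of the gap unused.** Suppose that $W\ge0$. Every period has slack at least $\sigma_0=\lambda\min\{W,z_k\omega\}$. We claim that every period loses at least $(\mu-o(1))\sigma_0$. If $\|\mathbf p-\mathbf p^*\|\le\omega^{1/4}$, this is the second part of Lemma 1. Otherwise, the first part gives a loss of at least $c\,\omega^{1/2}$, while $\sigma_0=O(\omega)$.

By continuity, a period counted in $N_i$ loses at least $\Delta_i-o(1)$, which is $(1-o(1))(\Delta_i+\mu\sigma_0)$. No feasible period is counted in both $N_1$ and $N_2$, because $\lambda<1$. The total loss is thus at least
$$(1-o(1))\big(\Delta_1N_1+\Delta_2N_2+\lambda\mu T\min\{W,z_k\omega\}\big).$$

If $z_{j-1}\le W/\omega<z_j$ for some $j$, then (5) and (6) bound this below by $(1-4\eta)C^*T\omega$. If $W/\omega<z_0$ or $W/\omega\ge z_k$, the same bound follows from the choice of $z_0$ and $z_k$. So the bound holds with probability $1-o(1)$. Taking expectations and letting $\eta\to0$ proves (a). ∎

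### EC.4.2. Proof of Theorem 5(b)

**Fairness.** Take any instance in $\mathcal M^2$. With probability at least $1-\delta/4$, all Stage I sample means are within $r_0$ of their expectations. On $[y_j,y_{j+1}]$, revenue is at most $y_{j+1}d(y_j)$. On this event, passing the coarse check therefore implies $|p_i^\sharp-\hat p_i^\sharp|\le w_0$ for both groups. Hence Step 3 is feasible.

Now condition on Stage I, and suppose that $p_i^\sharp\in U_i$. If $R_i(\hat p_i^\sharp)\le r$, then by Hoeffding's inequality the level check passes with probability at most $\delta/8$.

Otherwise, take a cell $[x_{j+1},x_j]$ that contains $p_i^\sharp$. Each of its sites $y$ satisfies
$$d_i(y)\ge d_i(p_i^\sharp)\ge r/x_j=q_j.$$
The wealth of this cell is thus a nonnegative supermartingale. By Ville's inequality, the cell ever closes with probability at most $\delta/8$.

So, outside an event of probability at most $\delta$, reaching Step 4 implies $p_1^\sharp<\hat p_1^\sharp+w_1$ and $p_2^\sharp>\hat p_2^\sharp-w_2$. Then Step 4 is feasible.

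**Preliminary steps.** Now let the instance be nondegenerate. Condition on the event of Lemma 2, whose failure adds $o(1)$ to the regret. For $j=0,1,2$, we have $e_j=O(T^{-(6-2j)/17}\sqrt{\ln T})$. All plug-in estimates are therefore consistent, and
$$w_i=(1+o(1))\Big(\frac{A_iL}{\lambda\mu T}\Big)^{1/6},\qquad e_1=o(w_i),\qquad e_0=o(w_i^2/M).$$
For large $T$, the range conditions hold and every posted pair is feasible.

The coarse check passes. Indeed, by (2) the intervals that it examines have revenue deficit $\Omega(T^{-1/10})$, while its errors are $O(T^{-2/17})$. Since $e_0=o(w^2/M)$, Hoeffding's inequality shows that each level check fails with probability at most $1/T$. Stage I and the level checks take $O(T^{14/17})=o(T^{5/6})$ periods.

**The growth of a cell's wealth.** Fix a group. The estimates below are uniform in $j$ and in $k\le M$. At distance $u\le2w_0$ from $\hat p^\sharp$, any $M$ consecutive steps cover a length $O(u^2)=o(u)$. Hence
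$$b_{j+k}=(1+o(1))b_j,\qquad x_j-x_{j+k}=(1+o(1))\frac{kb_j}{M\zeta}.$$
Since $r=R(p^\sharp)+o(w^2)$ and $\hat p^\sharp=p^\sharp+o(w)$, we also have $q_j-d(x_j)=(1+o(1))b_j$. Therefore
$$q_j-d(x_{j+k})=b_j\big(1-k/M+o(1)\big).$$

Use $\ln(1+z)=z-z^2/2+O(|z|^3)$ and $\mathbb E(q_j-D)^2=v+o(1)$. One outcome at $x_{j+k}$ raises the expected log-wealth of cell $j$ by
$$\frac{b_j^2}{2v}\big((1-k/M)^2+o(1)\big).$$
We have $n_{j+k}=(1+o(1))\,6v/(Mb_j^2)$ and $M\to\infty$. The expected gain per round is thus
$$\frac3M\sum_{k=1}^M(1-k/M)^2+o(1)=1+o(1).$$

**The number of queries.** Let $\chi=1-o(1)$ be a lower bound on these gains, and let $L'=\ln(8/\delta)$. Draw the outcomes of all rounds at all sites in advance. Let $\tau_j$ be the round in which cell $j$ closes.

In one round, the squared ranges of the increments of its log-wealth sum to $O(\sum_kn_{j+k}b_j^2)=O(1)$. For $t>L'/\chi$, Hoeffding's inequality gives
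$$\Pr[\tau_j>t]\le\exp\big(-c(\chi t-L')^2/t\big).$$
Summing over $t$ gives $\mathbb E(\tau_j-L'/\chi)^+=O(\sqrt L)$. A site belongs to at most $M$ cells. The expected number of rounds in which it is queried is therefore at most
$$L'/\chi+O(M\sqrt L)=(1+o(1))L.$$

By (3), $n_l=(1+o(1))\,a\,|x_l-\hat p^\sharp|^{-6}(x_l-x_{l+1})$. All sites lie on one side of $\hat p^\sharp$, at distance at least $(1-o(1))w$. Thus
$$\sum_ln_l\le(1+o(1))\int_w^\infty au^{-6}\,du=(1+o(1))\frac a{5w^5}.$$

**The total regret.** The queried prices tend to $p_i^\sharp$, the permitted gap tends to $\lambda g$, and the revenue estimates converge uniformly. Each query to group $i$ therefore loses $\Delta_i+o(1)$. By Lemmas 1 and 2, each period of Step 4 loses $(1+o(1))\lambda\mu(w_1+w_2)$. Altogether,
$$\mathrm{Reg}_T\le(1+o(1))\sum_i\Big(\frac{A_iL}{5w_i^5}+\lambda\mu Tw_i\Big)=(C^*+o(1))\,T^{5/6}L^{1/6}.\qquad∎$$

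### EC.4.3. Proof of Proposition 1

We use successive elimination for each group, posting common prices. Start with the single cell $P$. In round $k=1,\dots,\lceil\frac13\log_2T\rceil$, put $\eta=2^{-k}$ and halve every surviving cell. Query the left endpoint of each cell $\lceil2\eta^{-2}\ln T\rceil$ times. Keep the cells whose empirical revenue is within $3\eta$ of the best. Each estimate is accurate to within $\eta$, except with probability $2T^{-4}$.

Suppose that all estimates are accurate. The left endpoint of a cell containing $p_i^\sharp$ has revenue at least $R_i(p_i^\sharp)-\eta$, so that cell survives. Every surviving left endpoint then has revenue at least $R_i(p_i^\sharp)-6\eta$. Under (2), the survivors lie within $O(\sqrt\eta)$ of $p_i^\sharp$, so there are $O(\eta^{-1/2})$ of them. A round takes $O(\eta^{-5/2}\log T)$ periods, and all rounds together take $O(T^{5/6}\log T)$.

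Let $\xi$ be the distance between the two groups' surviving sets. Then $\xi\le g$ on every instance, and $\xi\ge g-O(T^{-1/6})$ under (2). Next, estimate both revenues in the same way to within $T^{-1/6}$, on a grid of mesh $T^{-1/6}$ that starts at $\underline p$. This takes $O(\sqrt T\log T)$ periods. Commit to the empirically best grid pair with gap at most $\lambda\xi$.

Some admissible grid pair is obtained by lowering each price of a best feasible pair by $O(T^{-1/6})$. By monotonicity of demand, this loses $O(T^{-1/6})$ per period, and so does the chosen pair. Finally, there are at most $14T^{1/3}$ estimates. For $T\ge4$, all of them are accurate with probability at least $1-1/T$. This proves both fairness and the regret bound. ∎
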